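\documentclass[pre,aps,onecolumn,amsmath,amssymb,amsfonts]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\K}{{\cal K}}
\newcommand{\D}{{\cal D}}
\newcommand{\Lg}{{\cal L}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{A sharp threshold for the spatial prisoner's dilemma with randomly placed facilitators at small fixed selection intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the prisoner's dilemma with benefit $b$ and cost $c$ on $\mathbb Z^d$, $d\ge2$, when each site is permanently occupied by a cooperation facilitator with probability $z>0$ and the remaining sites percolate. Neighboring players compete by the Fermi or the Moran rule, applied along edges. In a well-mixed population, cooperation prevails when the ratio $r=c/b$ is below $z$. We prove that the disordered lattice also has a single sharp threshold $z^*>0$, the mean density of facilitators around the place where two distant ancestral lines first meet. Call cooperation favored if $r<z^*$ and defection favored if $r>z^*$. For each $r\ne z^*$, each sufficiently small but fixed selection intensity $w$, and almost every placement, the favored strategy takes over the infinite cluster from independent initial strategies of any positive density, and every finite group of the other strategy dies out. For $r<z^*$, a single cooperator takes over with probability asymptotic to $wb(z^*-r)$ as $w\to0$. Corresponding estimates hold on large tori. For fixed $z$ and large $d$ we find $z^*=z(1-1/(2d))+o(1/d)$, so that the well-mixed rule overestimates the effect of facilitators.
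\end{abstract}
\maketitle

\section{Introduction}

In the prisoner's dilemma (PD) defection pays for the individual and harms the population. Evolutionary game theory asks which additional features of a population allow cooperation to spread in spite of this~\cite{EGT}. Mobilia~\cite{M12} proposed one such feature, a fixed set of \emph{facilitators} who cooperate with cooperators, give nothing to defectors, and neither reproduce nor are replaced. For a well-mixed population he found that the outcome is decided by comparing their density $z$ with the cost-to-benefit ratio $r$. If $z>r$ and selection is weak, a single cooperator in a large population fixates with probability close to $b(z-r)$, where $b$ is the benefit. If $z<r$, this probability is exponentially small. He closed by pointing to other games, treated in Ref.~\cite{M13}, and to spatial populations.

In space, facilitators reward neighboring cooperators, but they also obstruct the spread of strategies. Szolnoki, Perc and Mobilia~\cite{SPM} studied the competition between these effects by simulation, in particular for facilitators scattered at random on the square lattice. A random placement is a form of quenched disorder. It contains arbitrarily large regions without facilitators and arbitrarily long corridors lined with them. It is therefore not clear that one number separates the success of cooperators from that of defectors, since each strategy might persist in the regions that suit it. Numerical work on other disordered games shows that frozen heterogeneity can change the outcome, and reports Griffiths phases~\cite{disorder}.

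Existing rigorous methods do not settle the question. Coalescing random walks give the first-order effect of selection on a fixed finite graph~\cite{first}, but the selection intensity then tends to zero before the population grows. The theory of voter model perturbations of Cox, Durrett and Perkins~\cite{CDP} treats infinite populations at a small fixed intensity, for translation-invariant systems in dimension $d\ge3$. There are also results for translation-invariant planar models~\cite{CMP}. With quenched disorder, Ferreira~\cite{Ferreira} determined when the biased voter model survives on the line. We know of no earlier sharp threshold for an evolutionary game on a percolation cluster at small fixed selection intensity.

Here we prove such a threshold in every dimension $d\ge2$ and at every facilitator density for which the players percolate. The criterion and the fixation probability of Ref.~\cite{M12} both survive, with $z$ replaced by an effective density $z^*$ that we identify. The proof has three parts. We first show that the meeting place of two distant random walks averages over the disorder. This gives a correction to the number of cooperators whose drift has the same sign in \emph{every} configuration of a typical region. We then show that the favored strategy overruns the atypical regions, scale by scale. The first part rests on the heat kernel theory of Barlow, Hambly and Sapozhnikov~\cite{Barlow,BH,Sap}. The second is a version of the perturbed test function method~\cite{Kushner}, combined with voter model duality~\cite{Liggett}. The third follows the general plan of Klein's multiscale analysis of the disordered contact process~\cite{Klein}, but uses no monotonicity.

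Section II defines the model and states the results. The effective density is constructed in Sec.~III. Typical regions are treated in Sec.~IV and rare regions in Sec.~V. The fixation properties are deduced in Sec.~VI, and Sec.~VII concludes.

\section{Prisoner's dilemma with randomly placed facilitators: model and results}

Let $d\ge2$ and $k=2d$. Each site of $\mathbb Z^d$ is a facilitator with probability $z$, independently, and is otherwise a \emph{player}. We write $\PP$ and $\EE$ for the law of this placement and its expectation. We assume throughout that
\[
0<z<1-p_c(d),
\]
where $p_c(d)$ is the threshold of site percolation. The players then form a unique infinite cluster $\K$. We write $x\sim y$ for adjacent players, $\dist$ for the graph distance among players, and $|\cdot|$ for the supremum norm. The set of players within distance $j$ of a site or set $S$ is $B(S,j)$. A ball $B(x,j)$ has at most $(2j+1)^d$ sites. The fraction of facilitators among the $k$ lattice neighbors of $x$ is $z_x$, so $x$ has $k(1-z_x)$ neighboring players.

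A player cooperates ($\xi_x=1$) or defects ($\xi_x=0$). A cooperator pays $c$ to give $b$ to each neighboring player, where $0<c<b\le1$ and $r=c/b$. Against a facilitator, a cooperator earns $b-c$ and a defector earns $0$, as in Ref.~\cite{M12}. Let $n_x$ be the number of neighboring players whose strategy differs from that of $x$. The payoff of $x$, averaged over its $k$ neighbors, is
\begin{equation}\label{payoff}
\pi_x=b-c-\frac bk\,n_x\quad\text{if }\xi_x=1,\qquad
\pi_x=\frac bk\,n_x\quad\text{if }\xi_x=0 .
\end{equation}
A player $x$ passes its strategy to each neighboring player $y$ at rate
\begin{equation}\label{rates}
q_{xy}=\frac{2}{1+e^{-w(\pi_x-\pi_y)}}\quad\text{(Fermi)}\qquad\text{or}\qquad q_{xy}=1+w\pi_x\quad\text{(Moran)},
\end{equation}
where $0<w\le1/4$ is the selection intensity. Up to a time change and a rescaling of payoffs, these are the pair updates of Ref.~\cite{M12} restricted to edges. For both rules
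\begin{equation}\label{ratefacts}
\tfrac12\le q_{xy}\le2,\qquad q_{xy}=1+O(w),\qquad q_{xy}-q_{yx}=w(\pi_x-\pi_y)+O(w^2).
\end{equation}
A strategy \emph{takes over} a cluster if each site of the cluster holds it from some time on. On a finite cluster this is fixation.

At $w=0$ the process is the voter model, whose ancestral lines are random walks crossing each edge between players at rate one. Let $X,Y$ be independent walks of this kind, with law $P_{x,y}$ when started at $x,y$, and let $\tau$ be their first meeting time. Define
\begin{equation}\label{zstar}
m_x(\sigma)=2\sum_{y\sim x}P_{x,y}(\tau>\sigma),\qquad
z^*=\lim_{\sigma\to\infty}\frac{\EE[z_0\,m_0(\sigma)\mid0\in\K]}{\EE[m_0(\sigma)\mid0\in\K]} .
\end{equation}
For $d\ge3$ one may put $\sigma=\infty$. For $d=2$ both expectations tend to zero.

\begin{theorem}[effective density]\label{T1}
The limit $z^*=z^*(d,z)$ exists and lies in $(0,1)$. For fixed $z\in(0,1)$ and $d\to\infty$,
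\begin{equation}\label{highd}
z^*=z\Big(1-\frac1{2d}\Big)+O(d^{-3/2}\ln d).
\end{equation}
\end{theorem}

We call cooperation \emph{favored} if $r<z^*$ and defection favored if $r>z^*$. The other strategy is \emph{disfavored}.

\begin{theorem}[sharp threshold]\label{T2}
Let $r\ne z^*$. There is $w_0=w_0(d,z,b,c)>0$ such that, for $0<w<w_0$ and almost every placement, the following holds on $\K$ under either rule.
\begin{enumerate}
\item[i.] The favored strategy takes over with positive probability from every configuration that contains it. It does so with probability one if the initial strategies are independent and identically distributed and it has positive density.
\item[ii.] If the disfavored strategy initially occupies finitely many sites, it dies out in finite time with probability one.
\end{enumerate}
\end{theorem}

When $0\in\K$, let $\phi$ be the probability, given the placement, that a single cooperator at the origin takes over $\K$. For a finite population, consider the same model on the $d$-dimensional torus with $N$ sites and equal sides. To discard small isolated clusters, condition the placement on the origin being a player whose cluster has at least $N^{1/(2d)}$ sites. Let $\Phi_N$ be the probability, averaged over these placements, that a single cooperator at the origin fixates in its cluster.

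\begin{theorem}[fixation probability]\label{T3}
Under either rule, if $r<z^*$, then
\[
\lim_{w\to0}\frac{\phi}{w}=b(z^*-r)\quad\text{almost surely on }\{0\in\K\},\qquad
\lim_{w\to0}\limsup_{N\to\infty}\Big|\frac{\Phi_N}{w}-b(z^*-r)\Big|=0 .
\]
If $r>z^*$ and $0<w<w_0$, then $\Phi_N\le\exp(-N^{\alpha})$ for all large $N$, where $\alpha=\alpha(d)>0$.
\end{theorem}

In these statements the population becomes infinite before $w$ tends to zero. Below, $C$ denotes a large constant that may change from line to line. It never depends on $w$ or on the length and time scales.

\section{Effective density of facilitators}

\subsection{Random walks on the cluster}

Let $p_t(x,y)$ be the transition kernel of one walk. It is symmetric. Up to a constant time change, the walk is the continuous-time ``blind ant'' of Ref.~\cite{BH}. We use the following consequence of Theorems 1.10 and 1.13 of Ref.~\cite{Sap}, combined with Theorems 2.2 and 3.1 and Proposition 3.2 of Ref.~\cite{BH}. There are constants $a,\gamma_0>0$ and random radii ${\cal R}_x\ge1$ with
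\begin{equation}\label{tail}
\PP(x\in\K,\ {\cal R}_x\ge j)\le C\exp[-(\ln j)^{1+a}/C],
\end{equation}
such that for $x,y,u\in\K$:
\begin{enumerate}
\item[(W1)] If $t\ge{\cal R}_x^2$, then $p_t(x,y)\le Ct^{-d/2}$. If also $t\ge\dist(x,y)^2$, then $p_t(x,y)\ge t^{-d/2}/C$.
\item[(W2)] If ${\cal R}_x\le\ell\le\sqrt t/C$ and $|x-y|\le\ell$, then
\[
p_t(u,y)\le Cp_{2t}(u,x),\qquad |p_t(u,y)-p_t(u,x)|\le C(\ell/\sqrt t)^{\gamma_0}p_{2t}(u,x).
\]
\end{enumerate}
Statement (W2) is the parabolic Harnack inequality for $p_t(u,\cdot)$ on the time interval $(0,2t]$, followed by the H\"older estimate and the bound $\dist(x,y)\le C\ell$.

Let $s$ be a large integer. A quantity is \emph{negligible} if it is $O(s^{-j})$ for every $j$, uniformly over the stated ranges of the other parameters. A statement holds \emph{typically} if, for every fixed $j$, it holds at all sites of $\K\cap[-s^j,s^j]^d$ outside a set of placements of negligible probability. We call such a box \emph{polynomial}.

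Two further standard facts are needed. The origin lies in a finite cluster of more than $s^{1/4}$ sites with negligible probability~\cite{Grimmett}. For $s^{1/2}\le\sigma\le s^2$ and any placement, a walk travels farther than $\sqrt\sigma\ln s$ by time $\sigma$ with negligible probability. The latter follows from the Carne--Varopoulos bound~\cite{LP} and a union bound over steps and sites.

Fix $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)(1+a)>1$, and $\gamma>0$ with $3\gamma<\min(\gamma_0/4,1/10)$. Put
\[
Q=\exp[(\ln s)^{1-\varepsilon}] .
\]
This grows faster than any power of $\ln s$ and more slowly than any power of $s$. By (\ref{tail}), typically ${\cal R}_x\le Q^\gamma$.

Write $\EE_0=\EE[\,\cdot\mid0\in\K]$. For the two functions $f(x)=1$ and $f(x)=z_x$, set $M_f(\sigma)=\EE_0[f(0)m_0(\sigma)]$. We denote these by $M_1$ and $M_z$, and put $\bar z(\sigma)=M_z(\sigma)/M_1(\sigma)$.

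\begin{lemma}\label{escape}
If $d\ge3$, then $M_1(\infty)>0$. If $d=2$, then $1/(C\ln\sigma)\le M_1(\sigma)\le C/\ln\sigma$ for large $\sigma$.
\end{lemma}
\begin{pf}
Start both walks at $0$ and decompose according to their last separation before time $T$. This gives
$1=p_{2T}(0,0)+\int_0^T\sum_up_t(0,u)^2m_u(T-t)\,dt$. By translation invariance and symmetry,
\begin{equation}\label{last}
1=\EE_0\,p_{2T}(0,0)+\int_0^T\EE_0[p_{2t}(0,0)\,m_0(T-t)]\,dt .
\end{equation}
For $d\ge3$, (W1) and (\ref{tail}) give $\EE_0\int_0^\infty p_{2t}(0,0)\,dt<\infty$. Dominated convergence in (\ref{last}) then shows that $M_1(\infty)>0$.

Let $d=2$. For the upper bound take $T=\sigma$, keep the times $t\ge\sqrt\sigma$, and use (W1) and the monotonicity of $m_0$. For the lower bound take $T=2\sigma$. The times $t\ge\sigma$ contribute at most $C\sigma^{-1}\int_0^\sigma M_1(t)\,dt+o(1)=o(1)$. The times $t\le\sigma$ contribute at most
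\[
\EE_0[({\cal R}_0^2+C\ln\sigma)m_0(\sigma)]\le C M_1(\sigma)\ln\sigma+C\,\EE_0[{\cal R}_0^2;\,{\cal R}_0^2>\ln\sigma],
\]
and the last term tends to zero.
\end{pf}

\subsection{The place where two ancestral lines meet}

A time $v\ge\sigma$ is a \emph{$\sigma$-fresh meeting} if $X_v=Y_v$ and the walks are apart throughout $[v-\sigma,v)$. Let
\[
\nu_u(x',y')=\sum_{u'\sim u}(P_{u,u'}+P_{u',u})\big(\tau>\sigma,\ X_\sigma=x',\ Y_\sigma=y'\big).
\]
This measure has total mass $m_u(\sigma)$. The kernel of the pair killed at $\tau$ is symmetric. Hence, from $(x,y)$, the mean rate of $\sigma$-fresh meetings at time $t+\sigma$, each weighted by the value of $f$ at its location, is
\[
K^\sigma_f(t;x,y)=\sum_uf(u)\sum_{x',y'}p_t(x,x')\,p_t(y,y')\,\nu_u(x',y').
\]

\begin{lemma}\label{average}
Let $s^{1/2}\le\sigma\le s^2$. Typically, for both choices of $f$ and all $t\in[\sigma Q,s^3]$,
\[
|K^\sigma_f(t;x,y)-M_f(\sigma)\,p_{2t}(x,y)|\le Q^{-3\gamma}p_{4t}(x,y)+\text{negligible}.
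\]
\end{lemma}
\begin{pf}
Let $\ell=\lceil\sqrt\sigma\,Q^{1/4}\rceil$ and $\ell'=\lceil\sqrt\sigma\ln s\rceil+2$, and tile the lattice by cubes $\Pi$ of side $\ell$. We first show that, typically,
\begin{equation}\label{lln}
\Big|\sum_{u\in\Pi\cap\K}\big(f(u)m_u(\sigma)-M_f(\sigma)\big)\Big|\le Q^{-1/10}\,\#(\Pi\cap\K).
\end{equation}
The variables $\one_{\{u\in\K\}}(f(u)m_u(\sigma)-M_f(\sigma))$ are bounded and centered. Replace the event $u\in\K$ by the event that $u$ is connected to the boundary of the box of radius $\ell'$ around it, and stop the walks on that boundary. The first change matters with negligible probability, and the second has negligible size. The new variables are independent within each residue class modulo $2\ell'+1$, and each class has at least $Q^{2/5}$ members in $\Pi$. By Hoeffding's inequality, the average over a class deviates from its mean by more than $Q^{-1/10}/C$ with probability at most $2\exp(-Q^{1/5}/C')$, for another constant $C'$. This is negligible. The same argument gives $\#(\Pi\cap\K)\ge\ell^d/C$. A union bound proves (\ref{lln}).

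In $K_f^\sigma$ and in $p_{2t}(x,y)=\sum_up_t(x,u)p_t(y,u)$ we may restrict $u$ to a larger polynomial box, and $x',y'$ to within $\ell'$ of $u$, at negligible cost. Choose a site $v\in\Pi\cap\K$ in each cube. For $u\in\Pi\cap\K$ put $h_u=p_{2t}(x,u)p_{2t}(y,u)$. Since $\ell/\sqrt t\le2Q^{-1/4}$, (W2) centered at $u$ gives
\[
p_t(x,v)p_t(y,v)\le Ch_u,\qquad
|p_t(x,x')p_t(y,y')-p_t(x,v)p_t(y,v)|\le CQ^{-\gamma_0/4}h_u .
\]
The second bound includes the case $x'=y'=u$. With (\ref{lln}), the contribution of $\Pi$ to $K^\sigma_f-M_fp_{2t}$ is at most $C(Q^{-\gamma_0/4}+Q^{-1/10})\sum_{u\in\Pi\cap\K}h_u$ in absolute value. Finally, $\sum_uh_u=p_{4t}(x,y)$.
\end{pf}

We now pass from fresh meetings to the first meeting. Set
\[
\rho=s^4,\qquad\lambda=\rho^{-2d-2},\qquad U_f(x,y)=E_{x,y}[e^{-\lambda\tau}f(X_\tau);\,\tau<\infty].
\]

\begin{lemma}\label{place}
Let $s\le\sigma\le s^2$. Typically, whenever $\dist(x,y)=\rho$,
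\[
U_1(x,y)\ge\rho^{-d}/C,\qquad |U_z(x,y)-\bar z(\sigma)U_1(x,y)|\le C(\ln s)^{-\varepsilon}U_1(x,y).
\]
\end{lemma}
\begin{pf}
The first bound follows from $U_1\ge e^{-\lambda\rho^2}p_{2\rho^2}(x,y)$ and (W1). It allows negligible errors to be absorbed into the second bound, so we omit them. Times beyond $\lambda^{-2}$ contribute negligibly to the expressions below. Before that time the walks leave a sufficiently large polynomial box with negligible probability. We may thus use typical estimates wherever the walks go.

Let $t_0=\sigma Q$ and $t_1=t_0+\sigma\le s^3$. By the Markov property,
\begin{equation}\label{If}
I_f:=E_{x,y}\int_0^\tau e^{-\lambda t}K_f^\sigma(t_0;X_t,Y_t)\,dt
=E_{x,y}\sum_v e^{-\lambda(v-t_1)}f(X_v),
\end{equation}
where the sum is over $\sigma$-fresh meetings $v\in[t_1,\tau+t_1)$. The event $\tau<t_1$ requires $s^4$ jumps in time $s^3$ and is negligible. The first meeting therefore contributes $e^{\lambda t_1}U_f$ to (\ref{If}).

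Every later term lies in $[\tau+\sigma,\tau+t_1)$ and is also a $\sqrt\sigma$-fresh meeting. Given $X_\tau=u$, Lemma~\ref{average} and (W1) bound the mean number of these by
\[
\int_{\sigma/2}^{t_1}K_1^{\sqrt\sigma}(t;u,u)\,dt\le C\big(M_1(\sqrt\sigma)+Q^{-3\gamma}\big)\int_{\sigma/2}^{t_1}t^{-d/2}dt\le C(\ln s)^{-\varepsilon}.
\]
For $d=2$ the last step uses Lemma~\ref{escape} and $\ln Q/\ln s=(\ln s)^{-\varepsilon}$. Consequently
\begin{equation}\label{IU}
|I_f-U_f|\le C(\ln s)^{-\varepsilon}U_1 .
\end{equation}

On the other hand, Lemma~\ref{average} gives
\[
|I_z-\bar z(\sigma)I_1|\le2Q^{-3\gamma}E_{x,y}\int_0^\tau e^{-\lambda t}p_{4t_0}(X_t,Y_t)\,dt .
\]
Here $p_{4t_0}(X_t,Y_t)$ is the conditional probability that the walks are together at time $t+2t_0$. If they are, and $t<\tau$, then $t+2t_0\in[\tau,\tau+2t_0)$. The expectation is thus at most
\[
e^{2\lambda t_0}E_{x,y}\Big[e^{-\lambda\tau}\int_0^{2t_0}p_{2t}(X_\tau,X_\tau)\,dt;\ \tau<\infty\Big]\le C(Q^{2\gamma}+\ln s)\,U_1 .
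\]
Hence $|I_z-\bar z(\sigma)I_1|\le CQ^{-\gamma}U_1$, and (\ref{IU}) completes the proof.
\end{pf}

\emph{Existence of $z^*$.} The ratio $U_z/U_1$ does not depend on $\sigma$. Apply Lemma~\ref{place} with $s$ and with any $\sigma\in[s,s^2]$, to the same pair in a placement where both conclusions hold. This gives $|\bar z(\sigma)-\bar z(s)|\le C(\ln s)^{-\varepsilon}$. The errors are summable along $s,s^2,s^4,\dots$, so the limit (\ref{zstar}) exists and
\begin{equation}\label{rate}
|\bar z(s)-z^*|\le C(\ln s)^{-\varepsilon}.
\end{equation}
In particular, Lemma~\ref{place} holds with $z^*$ in place of $\bar z(\sigma)$.

\emph{Bounds on $z^*$.} Every site of $\K$ has a neighboring player, so $z^*\le1-1/k$. To prove $z^*>0$, let $x'$ and $y$ be distinct neighbors of $x$. The pair moves from $(x',x)$ through $(x',y)$ to $(x,y)$ with probability at least $(2k)^{-2}$. Therefore $m_x(s)\le Cm_{x'}(s)$ whenever $x\sim x'$. If a facilitator lies within $j$ lattice steps of $x\in\K$, a shortest path to the nearest one contains a site $x'\in B(x,j)$ with $z_{x'}\ge1/k$. Translation invariance now gives
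\[
M_1(s)\le C^jM_z(s)+C(1-z)^{j^2}.
\]
Take $j$ to be a large multiple of $\sqrt{\ln\ln s}$. By Lemma~\ref{escape} the last term is at most $M_1(s)/2$, so $\bar z(s)\ge(\ln s)^{-o(1)}$. For large $s$ this exceeds the error in (\ref{rate}). Hence $z^*>0$.

\subsection{High dimensions}

We finish the proof of Theorem~\ref{T1}. In this subsection constants depend only on $z$, we put $p=1-z$, and we condition only on the origin being a player. Let $D=k(1-z_0)$ be its degree and let $A=\sum_{y\sim0}P_{0,y}(\tau<\infty)$. Since $m_0(\infty)=2(D-A)$ vanishes on finite clusters, $z^*=\EE[z_0(D-A)]/\EE[D-A]$. We claim that $\EE A=O(1)$.

Let $\kappa\le D$ be the effective conductance from $0$ to infinity. Two walks from $0$ spend a mean time $\int_0^\infty p_{2t}(0,0)\,dt=1/(2\kappa)$ together. If $D\ge1$, their first spell together has mean $1/(2D)$. With probability $A/D$ there is a second spell, of mean at least $1/(2k)$. Thus $A\le k(D-\kappa)/\kappa$, and together with $A\le k$ this gives $A\le2k(D-\kappa)/D$. Since $D\ge kp/2$ except with exponentially small probability, it suffices to show that $\EE\kappa\ge kp-O(1)$.

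We use the random path method~\cite{LP}. Choose an orthant uniformly and take $n$ independent uniform outward steps in it. Along each such path that consists of players, send a flow equal to $p^{-n}$ times its probability. The total flow has mean strength one. Its mean energy is the expectation of $p^{-V}$ times the number of edges shared by two independent paths, where $V$ counts their common sites other than $0$. They share at most $V$ edges. If $V=1$, they share an edge only when their first steps agree, which has probability $1/k$. Reflecting both paths into one orthant can only increase $V$, and two oriented walks from one site meet again with probability $O(1/d)$~\cite{CD}. So $P(V\ge j)\le(C/d)^j$, and the mean energy is at most $1/(kp)+O(d^{-2})$, uniformly in $n$. By Thomson's principle and the Cauchy--Schwarz inequality, $\EE\kappa$ is at least the reciprocal of this bound. This proves the claim.

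The degree is binomial, so $\EE[z_0D]=z(1-1/k)\EE D$. Therefore
\[
z^*-z(1-1/k)=\frac{\EE[(z(1-1/k)-z_0)A]}{kp-\EE A}.
\]
We have $|z_0-z|\le k^{-1/2}\ln k$, except with probability smaller than any power of $k$. Equation (\ref{highd}) follows.

\section{Dynamics in typical regions}

From now on $r\ne z^*$, and we fix $0<\eta<|z^*-r|/4$.

\subsection{Correctors}

Let $\Delta$ be the generator of the pair $(X,Y)$, and let $R=\rho^{2d+3}$. A \emph{corrector} on a subset $S$ of a cluster is a pair of functions $g_\pm(x,y)$ on that cluster with the following properties. They satisfy $|g_\pm|\le3$, they vanish when $\dist(x,y)>R$, and for $x\in S$ and $y\ne x$,
\begin{equation}\label{corr}
g_\pm(x,x)\le\pm(z_x-z^*)+\eta,\qquad \Delta g_\pm(x,y)\ge-2\lambda\,\one_{\{\dist(x,y)\le\rho\}} .
\end{equation}
Whether a corrector on $S$ exists depends only on the placement within $R+3$ lattice steps of $S$.

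\begin{lemma}\label{exist}
For every polynomial box, a corrector on its intersection with $\K$ exists outside an event of negligible probability.
\end{lemma}
\begin{pf}
Fix a sign. Let $f(x)=\pm(z_x-z^*)+\eta$, $U=U_f$ and $\delta=\rho^{-d-1}$. Then $U(x,x)=f(x)$, and $\Delta U=\lambda U$ off the diagonal. Since meeting takes at least $\dist(x,y)$ jumps, $|U(x,y)|\le2(1+\lambda/(2k))^{-\dist(x,y)}$. This is less than $\delta$ beyond distance $R$. By Lemma~\ref{place} and (\ref{rate}), typically $U\ge\eta U_1/2\ge\delta$ at distance exactly $\rho$.

Put $g=U-\delta$ at distances up to $\rho$, and $g=\max(U-\delta,0)$ at larger distances. Then $g\ge U-\delta$ everywhere. At an off-diagonal pair where equality holds, $\Delta g\ge\lambda U$. This is at least $-2\lambda$, and it is positive if the distance exceeds $\rho$. At any other off-diagonal pair, the distance exceeds $\rho$ and $g=0$. All neighboring pairs then have distance at least $\rho$, so $g\ge0$ there and $\Delta g\ge0$.
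\end{pf}

\subsection{Drift of the corrected number of cooperators}

We tie the scales to the selection intensity by
\[
s=\lfloor w^{-1/\chi}\rfloor,\qquad \chi=16d(2d+3),\qquad L_0=s^{13\chi}.
\]
Thus $R^{2d}\le w^{-1/2}$, and $L_0\ge w^{-12}$ for small $w$. In what follows $w$ is sufficiently small in terms of $d,z,b,c,\eta$, and $o(1)$ refers to $w\to0$. The arguments apply to a cluster of $\mathbb Z^d$ or of a torus.

Given a player $o$ and $L\ge L_0$, define on the cluster of $o$
\[
\theta_x=e^{-\dist(o,x)/\sqrt L},\qquad\Theta_{\sf C}=\sum_x\theta_x\xi_x,\qquad\Theta_{\sf D}=\sum_x\theta_x(1-\xi_x),\qquad\D=\frac12\sum_x\theta_xn_x .
\]
The quantity $\D$ is a weighted count of the edges joining unlike players, and $\D\le C\min(\Theta_{\sf C},\Theta_{\sf D})$. Put $\delta_{xy}=\one_{\{\xi_x\ne\xi_y\}}$. A geodesic between unlike players contains a site $u$ with $n_u\ge1$. This gives
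\begin{equation}\label{paths}
\sum_{\dist(x,y)\le j}\theta_x\delta_{xy}\le Cj^{2d}\,\D\quad(1\le j\le R+1),\qquad\quad
\sum_{x:\,\xi_x\ne\xi_o}\theta_x\le L^d\,\D .
\end{equation}
For the second bound, note that $\theta_x=\theta_ue^{-\dist(u,x)/\sqrt L}$ when $u$ lies on a geodesic from $o$ to $x$, and that $\sum_xe^{-\dist(u,x)/\sqrt L}\le CL^{d/2}$.

Let $\Lg$ be the generator of the game dynamics and $\Lg_0$ that of the voter model.

\begin{lemma}\label{drift}
Suppose that there is a corrector on $B(o,10L)$, and let
\[
G_\pm=\Theta_{\sf C}-\frac{wb}{2k}\D\pm\frac{wb}4\sum_{x,y}\theta_x\,g_\pm(x,y)\,\delta_{xy}.
\]
Then $|G_\pm-\Theta_{\sf C}|\le C\sqrt w\min(\Theta_{\sf C},\Theta_{\sf D})$, and a change of strategy at $x$ changes $G_\pm$ by $\theta_x(1+O(\sqrt w))$ in absolute value. In every configuration,
\begin{equation}\label{main}
\Lg G_+\ge wb(z^*-r-2\eta)\D-e^{-8\sqrt L},\qquad
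\Lg G_-\le wb(z^*-r+2\eta)\D+e^{-8\sqrt L}.
\end{equation}
\end{lemma}
\begin{pf}
Call the double sum $W_\pm$. By (\ref{paths}), $|W_\pm|\le CR^{2d}\D$. A change at $x$ alters it by at most $CR^d\theta_x$. This proves the first two assertions. The rate of a change at $x$ is $n_x(1+O(w))$. Replacing $\Lg$ by $\Lg_0$ in the two correction terms of $G_\pm$ therefore costs $O(w^2R^d)\D=o(w)\D$.

For a cooperator $x$ next to a defector $y$, (\ref{payoff}) gives $\pi_x-\pi_y=b-c-(b/k)(n_x+n_y)$. Neighboring weights have ratio $1+O(w^6)$. So, by (\ref{ratefacts}),
\[
\Lg\Theta_{\sf C}=w(b-c)\D-\frac{wb}k\sum_x\theta_xn_x^2+O(w^2)\D,\qquad
\Lg_0\D=\sum_x\theta_xn_x\big[k(1-z_x)-2n_x\big]+O(w^6)\D .
\]
The terms in $n_x^2$ cancel in the combination
\begin{equation}\label{local}
\Lg\Big(\Theta_{\sf C}-\frac{wb}{2k}\D\Big)=\frac{wb}2\sum_x\theta_xn_x\,(z_x-r)+o(w)\D .
\end{equation}
This is the selection pressure of Ref.~\cite{M12}, with the local density $z_x$ in place of $z$. The last term of $G_\pm$ replaces $z_x$ by $z^*$, as follows.

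For $x\ne y$ we have $\Lg_0\delta_{xy}=(\Delta\delta)(x,y)$. On the diagonal $\Lg_0\delta_{xx}=0$, whereas $(\Delta\delta)(x,x)=2n_x$. Summation by parts yields
\[
\Lg_0W_\pm=\sum_{x\ne y}\Delta(\theta g_\pm)(x,y)\,\delta_{xy}-2\sum_x\theta_xn_x\,g_\pm(x,x),
\]
where $\theta$ acts on the first variable. Moreover,
$\Delta(\theta g_\pm)=\theta_x\Delta g_\pm+O(w^6)\theta_x\one_{\{\dist(x,y)\le R+1\}}$.
The terms with $x\notin B(o,10L)$ have total size at most $L^Ce^{-10\sqrt L}$. For the others we use (\ref{corr}) and (\ref{paths}). Since $\lambda\rho^{2d}$ and $w^6R^{2d}$ tend to zero,
\[
\Lg_0W_\pm\ge-2\sum_x\theta_xn_x\big[\pm(z_x-z^*)+\eta\big]-o(1)\D-e^{-8\sqrt L}.
\]
Combining this with (\ref{local}) proves (\ref{main}).
\end{pf}

A set of players is \emph{clean} if all its members hold the favored strategy. A player $x$ is \emph{$(L,T)$-safe} if, from every configuration in which $B(x,L)$ is clean, the following has probability at least $1-L^{-4d}$: the site $x$ keeps the favored strategy throughout $[0,T]$, and $B(x,2L)$ is clean at time $T$.

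\begin{lemma}\label{base}
If there is a corrector on $B(o,10L_0)$, then $o$ is $(L_0,T_0)$-safe, with $T_0=L_0^{d+1}$.
\end{lemma}
\begin{pf}
Write $L=L_0$ and $T=T_0$. Let $F=G_-$ if defection is favored, and $F=\sum_x\theta_x-G_+$ otherwise. Then $F$ is within a factor $2$ of the total weight of the disfavored sites. Let $\zeta$ be the first time at which $o$ is disfavored. Before $\zeta$, (\ref{main}) and (\ref{paths}) give
\[
\Lg F\le-wL^{-d}F/C+e^{-8\sqrt L}.
\]
Initially $F\le e^{-\sqrt L/2}$, and $F\ge1/2$ at time $\zeta$. By Dynkin's formula,
\[
P(\zeta\le T)\le2e^{-\sqrt L/2}+2Te^{-8\sqrt L},\qquad
E[F_T;\,\zeta>T]\le e^{-wL/C}+Te^{-8\sqrt L}\le e^{-7\sqrt L}.
\]
If $B(o,2L)$ is not clean, then $F\ge e^{-2\sqrt L}/2$. Markov's inequality finishes the proof.
\end{pf}

\section{Dynamics in the presence of rare regions}

At fixed $w$, a positive density of sites may fail to have a corrector. We now show that they do not affect the outcome. In the next two lemmas $L\ge L_0$ is an integer and $T\ge1$.

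\subsection{Spreading through safe sites}

\begin{lemma}\label{spread}
Let $S$ be a finite nonempty subset of a cluster, and let $2L\le h\le H\le m$ be integers. Suppose that every site of $B(S,H)\setminus S$ is $(L,T)$-safe and that $B(S,h)$ is initially clean. Then $B(S,2L)$ stays clean throughout $[0,mT]$ and $B(S,H-h)$ is clean at time $mT$, except with probability at most
\[
\#S\cdot H^{3d}\big(e^{-h/L}+me^{-H/L}\big).
\]
\end{lemma}
\begin{pf}
Kill the process when $B(S,2L)$ ceases to be clean. For a configuration, let $Z$ be the set of sites that are disfavored or lie outside $B(S,H)$. We claim that, from any configuration that has not been killed,
\begin{equation}\label{confine}
P(x\text{ is disfavored at some time }\le T,\text{ no later than the killing time})\le e^{5-4\dist(x,Z)/L}.
\end{equation}
Let $a_j$ be the supremum of this probability over all configurations and sites with $\dist(x,Z)>j(L+1)$, and take $j\ge1$. If $x\in S$, the probability is zero. Otherwise $x$ is safe. Before $x$ changes, the disfavored strategy must enter $B(x,L+1)$, and at that moment $B(x,L)$ is still clean. The strong Markov property gives $a_j\le L^{-4d}(2L+3)^da_{j-1}\le e^{-5}a_{j-1}$. This implies (\ref{confine}).

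Let $u_i(x)$ be the probability that the process is alive at time $iT$ and that $B(x,L)$ is then not clean. Put
\[
\psi(x)=e^{\dist(x,S)/L},\qquad\beta_i=\max\Big\{e^{-H/L},\ \sup_x\frac{u_i(x)}{\psi(x)}\Big\}.
\]
Write $Z_i$ for $Z$ at time $iT$. Then $P(\text{alive at }iT,\ y\in Z_i)\le\beta_i\psi(y)$ for all $y$, and hence
\begin{equation}\label{conv}
E\big[e^{-2\dist(x,Z_i)/L};\ \text{alive at }iT\big]\le\beta_i\sum_ye^{-2\dist(x,y)/L}\psi(y)\le CL^d\beta_i\psi(x).
\end{equation}

If $\dist(x,S)\le L$, then $u_{i+1}(x)=0$. If $\dist(x,S)>H$, then $u_{i+1}(x)/\psi(x)\le e^{-H/L}$. In the remaining case, let $x'$ lie $L$ steps from $x$ on a geodesic to $S$. It is safe, and $\psi(x')=\psi(x)/e$. Suppose that the process is alive and $B(x',L)$ is clean at time $iT$. The conditional probability of the event defining $u_{i+1}(x)$ is then at most $L^{-4d}$, because $B(x,L)\subset B(x',2L)$. By (\ref{confine}) it is also at most $CL^de^{-4\dist(x,Z_i)/L}$. Taking the geometric mean of these bounds and using (\ref{conv}), we get
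\[
u_{i+1}(x)\le u_i(x')+CL^{-d/2}\beta_i\psi(x)\le\tfrac12\beta_i\psi(x).
\]
Thus $\beta_{i+1}\le\max(e^{-H/L},\beta_i/2)$. Since $\beta_0\le e^{1-h/L}$ and $m\ge H$, we have $\beta_m=e^{-H/L}$ and $\sum_{i<m}\beta_i\le2e^{1-h/L}+me^{-H/L}$.

By (\ref{confine}) and (\ref{conv}), killing occurs in $(iT,(i+1)T]$ with probability at most $C\,\#S\,L^{2d}\beta_i$. The probability that the process is alive at $mT$ with $B(S,H-h)$ not clean is at most $\#S\,(2H+1)^de^{-h/L}$. Adding these bounds proves the lemma.
\end{pf}

No assumption was made on the sites of $S$. Once the favored strategy has surrounded an unsafe site, that site can be added to $S$ and does no further harm. This is the basis of the next step.

\subsection{Crossing unsafe sites}

We use the following crude bound. Suppose that a set has at most $J$ sites, with $J$ large, and that each of its sites is connected within the set to a site holding the favored strategy. Then
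\begin{equation}\label{force}
P(\text{the set is clean one time unit later})\ge\frac{e^{-2kJ}}{2^JJ!}\ge e^{-2J\ln J}.
\end{equation}
Indeed, by (\ref{ratefacts}) the dynamics can be driven by Poisson clocks of rate $2$ on directed edges, in which rings of rate $1/2$ are always accepted. Prescribe such rings for the required conversions, in a suitable order, and forbid all other rings directed into the set.

\begin{lemma}\label{step}
Let $L'=L^{8d+9}$ and $T'=T\lceil\exp(L^{6d+5})\rceil$. If at most $L^{2d+1}$ sites of $B(o,L'^2)$ fail to be $(L,T)$-safe, then $o$ is $(L',T')$-safe.
\end{lemma}
\begin{pf}
Put $n=L^{2d+1}$. In this proof ``unsafe'' refers to $(L,T)$.

\emph{Large clean balls persist.} Let $j\in\{0,2\}$ and $H=L^{6d+7}$. Between the radii $jL'$ and $(j+1)L'$ there are $n+1$ disjoint shells $B(o,\ell+H)\setminus B(o,\ell)$. One of them has no unsafe site. Apply Lemma~\ref{spread} with $S=B(o,\ell)$, $h=H$ and $m=T'/T$. It shows that if $B(o,(j+1)L')$ is clean, then $B(o,jL')$ stays clean for a time $T'$, except with probability at most $L^C\exp(L^{6d+5}-L^{6d+6})\le e^{-L}$.

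\emph{An attempt to clean $B(o,3L')$.} Put $h=L^2$ and $S_0=\{o\}$. Given $S_i$, let $H_i$ be the largest integer not exceeding $4L'$ for which $B(S_i,H_i)\setminus S_i$ has no unsafe site. If $H_i=4L'$, stop. Otherwise choose an unsafe site $u_i$ at distance $H_i+1$ from $S_i$, and let $S_{i+1}=S_i\cup\{u_i\}$. Since $4L'(n+1)\le L'^2$, this deterministic construction stops at some $i\le n$.

Suppose that $o$ holds the favored strategy. First clean $B(S_0,h)$ by means of (\ref{force}). Suppose next that $B(S_i,h)$ is clean. If $H_i\ge2h$, wait for a time $H_iT$. By Lemma~\ref{spread} with $m=H=H_i$, the set $B(S_i,H_i-h)$ is then clean with probability at least $1-L^Ce^{-L}\ge1/2$. If $H_i<2h$, do not wait. In both cases $B(S_i,\max(h,H_i-h))$ is now clean. At the last index this set contains $B(o,3L')$. At any earlier index it meets $B(u_i,h+1)$, and we use (\ref{force}) to clean $B(S_i,h)\cup B(u_i,h+1)$, which contains $B(S_{i+1},h)$.

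Each use of (\ref{force}) involves at most $J=L^{4d+2}$ sites. The whole attempt lasts at most $(n+1)(4L'T+1)\le L'^2T$. It succeeds with probability at least $(e^{-2J\ln J}/2)^{n+1}\ge\exp(-L^{6d+4})$.

\emph{Conclusion.} Start with $B(o,L')$ clean. By the first step with $j=0$, the site $o$ keeps the favored strategy until $T'$, except with probability $e^{-L}$. There is time for at least $\exp(L^{6d+5})/(2L'^2)$ successive attempts. The probability that $o$ keeps its strategy and all attempts fail is thus at most $e^{-L}$. Once $B(o,3L')$ is clean, the first step with $j=2$ keeps $B(o,2L')$ clean until $T'$, except with probability $e^{-L}$. Finally, $3e^{-L}\le L'^{-4d}$.
\end{pf}

\subsection{Probability of bad regions}

Define $(L_n,T_n)$ from $(L_0,T_0)$ by iterating the map of Lemma~\ref{step}. A lattice site $x$ is \emph{$0$-bad} if it is a player, $B(x,L_0)$ is not its whole cluster, and there is no corrector on $B(x,10L_0)$. It is \emph{$(n+1)$-bad} if more than $L_n^{2d+1}$ sites $y$ with $|x-y|\le L_{n+1}^2$ are $n$-bad. Call a cluster \emph{large} if it has more than $(2L_0+1)^d$ sites. By Lemmas~\ref{base} and \ref{step}, every site of a large cluster that is not $n$-bad is $(L_n,T_n)$-safe.

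Let $\epsilon_n$ be the probability that a given site is $n$-bad. By Lemma~\ref{exist} and the bound on finite clusters, $\epsilon_0$ is negligible. The event that $x$ is $n$-bad depends only on the sites $y$ with $|x-y|\le2L_n^2$. Any set of more than $L_n^{2d+1}$ sites contains $\lceil L_n/9^d\rceil$ sites whose mutual separations exceed $4L_n^2$. By independence,
\[
\epsilon_{n+1}\le\big[(3L_{n+1}^2)^d\epsilon_n\big]^{\lceil L_n/9^d\rceil}.
\]
Induction gives $\epsilon_n\le L_{n+1}^{-5d}$ and $\epsilon_{n+1}\le e^{-L_n}$ for all $n\ge0$.

Call $x$ \emph{$n$-regular} if, for every $j\ge n$, no site $y$ with $|x-y|\le L_{j+1}^3$ is $j$-bad. By a union bound,
\begin{equation}\label{regular}
\PP(x\text{ is not $0$-regular})\text{ is negligible},\qquad
\PP(x\text{ is not $n$-regular})\le e^{-L_{n-1}/2}\quad(n\ge1).
\end{equation}
On a torus of side greater than $3L_0^2$, the value of $\epsilon_0$ is the same as on $\mathbb Z^d$, and the recursion is unchanged. So (\ref{regular}) holds there as well.

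\section{Fixation properties}

\subsection{Takeover and extinction}

\begin{lemma}\label{end}
Let $x$ be an $n$-regular site of a large cluster. Each of the following conclusions has probability at least $1-e^{-L_n/2}$.
\begin{enumerate}
\item[i.] If $B(x,2L_n^2)$ is initially clean, the favored strategy takes over the cluster.
\item[ii.] If the disfavored sites initially lie in $B(x,L_n^2-1)$, and the cluster has a site at distance $2L_n^2$ from $x$, the disfavored strategy dies out.
\end{enumerate}
\end{lemma}
\begin{pf}
For (i), apply Lemma~\ref{spread} successively at the scales $j=n,n+1,\dots$, with $S=B(x,L_j^2)$, $h=L_j^2$ and $H=m=2L_{j+1}^2$. Stage $j$ keeps $B(x,L_j^2)$ clean and ends with $B(x,2L_{j+1}^2)$ clean. It fails with probability at most $L_j^Ce^{-L_j}$, and these bounds sum to less than $e^{-L_n/2}$.

For (ii), take $h=L_n^2$, $H=m=5h$ and $S=\{y:\dist(x,y)=2h\}$. Then $B(S,h)$ is initially clean. On the event of Lemma~\ref{spread} the disfavored strategy never reaches $S$ before time $mT_n$, so it stays inside $B(x,2h)$. At that time $B(S,4h)\supset B(x,2h)$ is clean.
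\end{pf}

\emph{Proof of Theorem~\ref{T2}.} Take $\eta=|z^*-r|/5$. By (\ref{regular}), almost surely every site is $n$-regular for all large $n$. Lemma~\ref{end}(ii), with $n\to\infty$, proves part (ii).

By (\ref{regular}) and ergodicity, $\K$ almost surely contains infinitely many $n$-regular sites for each large $n$. From any configuration containing the favored strategy, (\ref{force}) cleans the ball of radius $2L_n^2$ around one of them with positive probability, and Lemma~\ref{end}(i) applies. If the initial strategies are independent, one of infinitely many disjoint such balls is almost surely clean at time zero. The takeover probability is then at least $1-e^{-L_n/2}$ for all large $n$, so it equals one. \hfill$\square$

\subsection{Fixation probability}

We now prove Theorem~\ref{T3}. On the torus, the event on which we condition has probability at least $\PP(0\in\K)$ for large $N$. Conditioning thus increases probabilities by at most a constant factor.

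Suppose first that $r>z^*$. Let $n$ be the largest index with $(4L_n^2+1)^d<N^{1/(2d)}$. The cluster of the origin then has a site at distance $2L_n^2$. Lemma~\ref{end}(ii) and (\ref{regular}) give $\Phi_N\le Ce^{-L_{n-1}/2}$. Since $L_{n+1}=L_{n-1}^{(8d+9)^2}$, maximality of $n$ makes $L_{n-1}$ at least a positive power of $N$, with an exponent depending only on $d$. This is the stated bound.

Now let $r<z^*$, $o=0$ and $L=L_0^2$, and suppose that the cluster of the origin has more than $(2L+1)^d$ sites. Outside a set of placements of negligible probability, the origin is $0$-regular and there is a corrector on $B(0,10L)$. This holds on $\mathbb Z^d$ and on all sufficiently large tori. Fix such a placement and start from one cooperator at $0$, so that $G_\pm=1+o(1)$. For $\mu=O(w)$, Lemma~\ref{drift} and Taylor's formula give
\begin{equation}\label{expo}
\Lg e^{-\mu G_\pm}=e^{-\mu G_\pm}\Big[-\mu\Lg G_\pm+(1+o(1))\frac{\mu^2}2\sum_xn_x\theta_x^2\Big].
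\end{equation}

\emph{Lower bound.} Let $\mu=wb(z^*-r-3\eta)$, and stop when $\min(\Theta_{\sf C},\Theta_{\sf D})\le e^{-7\sqrt L}$. Until then $\D\ge L^{-d}e^{-7\sqrt L}$ by (\ref{paths}), so the last term in (\ref{main}) is $o(w)\D$. The bounded function $G_+$ has drift bounded away from zero, so the stopping time is finite. Since $\sum_xn_x\theta_x^2\le2\D$, (\ref{expo}) shows that $e^{-\mu G_+}$ is a supermartingale up to this time. Let $P_*$ be the probability of stopping with $\Theta_{\sf D}\le e^{-7\sqrt L}$. Then
\[
(1-P_*)\exp(-2\mu e^{-7\sqrt L})\le e^{-\mu(1+o(1))},
\]
so $P_*\ge(1-o(1))\mu$. On that event $B(0,2L_0^2)$ is clean. By Lemma~\ref{end}(i), cooperation takes over with probability at least $(1-o(1))\,wb(z^*-r-3\eta)$.

\emph{Upper bound.} Let $\mu=wb(z^*-r+3\eta)$. Stop when the cooperators die out, when their number reaches $w^{-2}$, or after $\lfloor w^{-5}\rfloor$ changes of strategy, whichever comes first. Until then $\theta_x=1-o(1)$ on the cooperators and their neighbors. Hence $\D\ge1/2$, $\sum_xn_x\theta_x^2=(2-o(1))\D$, and changes occur at total rate at most $C\D$. By (\ref{main}) and (\ref{expo}), $1-e^{-\mu G_-}$ is a nonnegative supermartingale. The second alternative therefore has probability at most $(1+o(1))\mu$. Moreover, $\Lg G_+\ge w\D/C$ and $G_+\le2w^{-2}$, so the mean number of changes before stopping is at most $Cw^{-3}$. The third alternative thus has probability $O(w^2)$. Cooperation takes over with probability at most $(1+o(1))\,wb(z^*-r+3\eta)$.

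For given $\eta$, the exceptional set of placements depends on $w$ only through the integer $s$. Its probability is summable in $s$ and is $o(w)$. On $\mathbb Z^d$ we apply the Borel--Cantelli lemma, and on the torus we average over placements. Letting $\eta\to0$ along a sequence completes the proof. \hfill$\square$

\section{Summary and conclusion}

We have determined when randomly placed facilitators make cooperation prevail on a lattice of dimension $d\ge2$, provided that the players percolate and the selection intensity is small and fixed. The findings, for both update rules (\ref{rates}), are as follows.
\begin{enumerate}
\item[i.] There is one threshold, $r=z^*$. For each $r\ne z^*$ and small enough $w$, the rare regions that suit the disfavored strategy cannot prevent the favored one from taking over.
\item[ii.] Since $z^*>0$, every facilitator density in the percolating range supports cooperation at sufficiently low cost. A single cooperator then succeeds with probability asymptotic to $wb(z^*-r)$.
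\item[iii.] For fixed $z$, the well-mixed criterion of Ref.~\cite{M12} is recovered as $d\to\infty$, and the first correction is unfavorable to cooperation.
\end{enumerate}

Several questions remain. We have not treated $r=z^*$, and our $w_0$ is not explicit and may shrink as $r$ approaches $z^*$. At a given $w$ the two strategies could therefore coexist for $r$ near $z^*$. Coexistence was observed in Ref.~\cite{SPM}, under strong selection and with a site-based update, neither of which is covered here. We have proved $z^*<z$ only in high dimension, and we have no closed form for $z^*$ on the square lattice. Finally, the lemmas of Sec.~V use only polynomial volume growth and nearest-neighbor copying at rates bounded above and below. They should thus be useful for other games in random environments, once an analogue of Lemma~\ref{base} is available.

\end{document}
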